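# An Integral Test for the Worst-Case Tails of Bayesian Median Loss Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how closely the posterior median loss estimator, given the best prior, can match the worst-case error probabilities of another estimator at all radii at once. Let $G$ be continuous, nondecreasing and positive on $(0,1]$, and let $I(G)$ be the integral of $1/G$ over $\{u:u+G(u)<1\}$. If $I(G)<1$, then in every model with a compact parameter set and a continuous likelihood, one prior turns each error probability $u$ at radius $r$ into at most $u+G(u)$ at radius $3r$. If $I(G)>1$, this fails in some finite model for every prior of full support, whichever constant replaces 3. Thus the order $u\log^2(1/u)$ can be guaranteed, but $u\log(1/u)$ cannot. The latter bound also fails at every sample size in one IID model on the line in which the estimator is asymptotically efficient. By contrast, every dominated model has a randomized Frequentist estimator whose error probability at radius $2r$ is at most $e$ times the minimax value at radius $r$, for all $r$. Neither 2 nor $e$ can be lowered.

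*Key words:* Error probability, lower bound, median loss, minimax quantile, posterior, prior selection

*MSC:* 62C10, 62C20, 62F15

## 1. Introduction

In decision theory the best estimator usually changes with the loss function. Yu and Clarke [14] study an estimator for which this dependence largely disappears. Given data $x$, a prior $\pi$ and a norm on $\mathbb R^p$, their *posterior medloss estimator* is

$$\delta_\pi(x)\in\arg\min_{y\in\mathbb R^p}\ \operatorname*{med}_{\pi(\Theta\mid x)}\|y-\Theta\|. \tag{1}$$

It is the center of a smallest closed ball of posterior mass at least $1/2$. It is unchanged when the loss is replaced by a continuous, strictly increasing function of the norm. Yu and Clarke prove that it is asymptotically efficient in regular models.

We ask how much of this optimality holds at a fixed sample size, uniformly in the parameter and throughout the tail of the error. For a model $\{P_\theta:\theta\in\Omega\}$ with $\Omega\subset\mathbb R^p$, and a possibly randomized estimator $T$, put

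$$\varepsilon_T(r)=\sup_{\theta\in\Omega}P_\theta(\|T-\theta\|>r),\qquad \varepsilon^*(r)=\inf_T\varepsilon_T(r),\qquad r\ge0. \tag{2}$$

The ideal situation occurs for the mean of $n$ IID $N(\theta,1)$ observations. Under the flat prior, (1) is the sample mean, and $\varepsilon_{\delta_\pi}(r)=\varepsilon^*(r)$ for every $r$. One might hope for constants $a,b$ such that every reasonable model has a prior with

$$\varepsilon_{\delta_\pi}(ar)\le b\,\varepsilon^*(r)\qquad\text{for all }r. \tag{3}$$

Earlier work makes (3) plausible. On the Bayesian side, Ghosal, Ghosh and van der Vaart [3] convert posterior concentration into the accuracy of a point estimator. The geometric idea, that two balls holding most of the mass must meet, is also used by Hsu and Sabato [4]. Jalal et al. [5] show that if some estimator errs by more than $r$ with probability $u$, then a posterior draw errs by more than $2r$ with probability at most $2u$. This holds for all $r$, but the probabilities are averaged over the prior.

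On the Frequentist side, Ma, Verchand and Samworth [10] study minimax quantiles, essentially the inverse of $\varepsilon^*$, and point to the value of one estimator that serves many confidence levels. Devroye et al. [2] construct such estimators of a mean by intersecting confidence intervals. Applied to general models, their method gives $\varepsilon_T(2r)\le4\varepsilon^*(r)$.

Our main result is that (3) is false, even in finite models and with the prior tailored to the model. We find the exact threshold for the guarantees that a posterior *medloss* estimator can give relative to another estimator. The threshold is an integral test, and it forces a loss of more than a factor $\log(1/u)$ at error probability $u$. We also show that the best constant for unrestricted estimators is exactly $e$. We know of no earlier lower bound of either kind.

Section 2 proves the integral test and gives the IID example. Section 3 treats the Frequentist problem, and Section 4 compares the two answers.

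## 2. Main results

All models have densities $f(x\mid\theta)$ with respect to a $\sigma$-finite measure. Call a model *compact* if $\Omega$ is compact and $f(x\mid\cdot)$ is continuous for every $x$. Call it *finite* if $\Omega$ and the sample space are finite.

From now on, priors are probability measures with full support in $\Omega$. In the models considered, this makes the posterior well defined almost surely under every $P_\theta$. The symbol $\delta_\pi$ denotes any measurable choice in (1).

A *tolerance* is a continuous nondecreasing function $G:[0,1]\to[0,\infty)$ that is positive on $(0,1]$. Define

$$U_G=\{u\in[0,1]:u+G(u)<1\},\qquad I(G)=\int_{U_G}\frac{du}{G(u)}.$$

We use three lemmas. The first is due to Knaster, Kuratowski and Mazurkiewicz [6].

**Lemma 1.** *Let $C_1,\dots,C_m$ be closed subsets of the simplex of probability vectors on $\{1,\dots,m\}$. Suppose each vector $\nu$ lies in some $C_i$ with $\nu_i>0$. Then $\bigcap_iC_i\ne\emptyset$.*

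The second is the geometric fact mentioned above.

**Lemma 2.** *If the closed ball with center $t$ and radius $M$ has posterior mass greater than $1/2$, then $\|\delta_\pi-t\|\le2M$.*

*Proof.* A smallest ball of mass at least $1/2$ has radius at most $M$ and meets the given ball. □

The third is a form of the calibration of p-values in Shafer et al. [11].

**Lemma 3.** *Let $h=1/G$ on $U_G$, with $1/0=\infty$, and let $h=0$ elsewhere. Given $T$, put $\ell(0)=0$ and $\ell(s)=\sup_{0\le r<s}h(\varepsilon_T(r))$ for $s>0$. Then $\ell$ is nondecreasing and left-continuous, and*

$$E_\theta\,\ell(\|T-\theta\|)\le I(G)\qquad\text{for every }\theta.$$

*Proof.* The first two properties follow from the definition. For $t\ge0$, the event $\{\ell(\|T-\theta\|)>t\}$ is the union of the nested events $\{\|T-\theta\|>r\}$ over those $r$ with $h(\varepsilon_T(r))>t$. Since $h$ is nonincreasing, each such $r$ satisfies $[0,\varepsilon_T(r)]\subset\{h>t\}$. The probability of the union is therefore at most the Lebesgue measure of $\{h>t\}$. Integrate over $t$. □

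The next two theorems are the two halves of the integral test.

**Theorem 1.** *Let $G$ be a tolerance with $I(G)<1$. For every compact model and every estimator $T$, there is a prior $\pi$ such that every $\delta_\pi$ satisfies*

$$\varepsilon_{\delta_\pi}(3r)\le\varepsilon_T(r)+G(\varepsilon_T(r))\qquad\text{for all }r\ge0. \tag{4}$$

Say that an estimator *respects the posterior* if, whenever the posterior consists of two atoms of unequal mass, the estimate is at least as close to the heavier atom as to the lighter one.

**Theorem 2.** *Let $G$ be a tolerance with $1<I(G)\le\infty$, and let $a\ge1$.*

*(i) There are a finite model with $\Omega\subset\mathbb R$ and a nonrandomized estimator $T$ such that, for every prior $\pi$ and every $\delta_\pi$, some $r>0$ satisfies*

$$\varepsilon_{\delta_\pi}(ar)>\varepsilon_T(r)+G(\varepsilon_T(r)).$$

*(ii) There are a finite model with $\Omega\subset\mathbb R$ and a nonrandomized estimator $T$ such that, for every prior and every estimator $\delta$ that respects its posterior, some $r>0$ satisfies*

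$$\varepsilon_\delta(ar)>G(\varepsilon_T(r)).$$

**Remark 1:** Taking $G(u)=bu$ in Theorem 2 disproves (3), because $\varepsilon^*\le\varepsilon_T$. The test also gives exact constants. For $G(u)=c\sqrt u$, the bound (4) can always be achieved in compact models if $c>2/\sqrt3$, and cannot if $c<2/\sqrt3$.

**Remark 2:** Every Bayes estimator under a strictly increasing function of $|y-\theta|$ respects the posterior. If $y$ is closer to the lighter atom, reflecting it in the midpoint of the atoms lowers the posterior risk. Part (ii) therefore covers the posterior mean and median, and losses tailored to the model. It also covers the posterior mode.

*Proof of Theorem 1.* We bound an auxiliary risk on average over an arbitrary prior. We then use Lemma 1 to find a prior for which the bound holds at every $\theta$. This passage from averages to points is in the spirit of Levin's neutral measure [8].

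1. *An auxiliary risk.* If $T$ is randomized, adjoin its independent randomizing variable to the data. This leaves the posterior unchanged. Discard those $x$ for which $f(x\mid\cdot)$ vanishes identically.

   Choose $q\in(0,1/2)$ and $\gamma\in(0,1)$ with
   $$\frac{1-q}{q}\cdot\frac{I(G)}{1-\gamma}\le1.$$
   Fix a prior $\pi_0$. For any probability measure $\nu$ on $\Omega$, let $\pi_\nu=(1-\gamma)\nu+\gamma\pi_0$, and let $\Pi_\nu(\cdot\mid x)$ be its posterior. Write $D_\theta=\|T(x)-\theta\|$ and define
   $$M_\nu(x)=\min\{s\ge0:\Pi_\nu(D_\Theta>s\mid x)\le q\},$$
   $$W(\theta,\nu)=E_\theta\big[\ell(M_\nu)\,1\{D_\theta<M_\nu\}\big].$$
   Here $\ell$ comes from Lemma 3, and $\infty\cdot0=0$.

2. *The average bound.* The definition of $M_\nu$ gives $\Pi_\nu(D_\Theta\ge M_\nu\mid x)\ge q$. Hence
   $$\ell(M_\nu)\,\Pi_\nu(D_\Theta<M_\nu\mid x)\le(1-q)\,\ell(M_\nu)\le\frac{1-q}{q}\int\ell(D_\theta)\,\Pi_\nu(d\theta\mid x).$$
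   Integrate over the marginal law of the data and apply Lemma 3. This gives $\int W(\theta,\nu)\,\pi_\nu(d\theta)\le(1-q)I(G)/q$. Since $W\ge0$,
   $$\int W(\theta,\nu)\,\nu(d\theta)\le1\qquad\text{for every }\nu. \tag{5}$$

3. *Choice of the prior.* For each $x$, the posterior is weakly continuous in $\nu$. Indeed, $f(x\mid\cdot)$ is bounded and continuous, and the normalizing constant is at least $\gamma\int f(x\mid\theta)\,\pi_0(d\theta)>0$. By the portmanteau theorem, the set
   $$\{\nu:M_\nu(x)>s\}=\{\nu:\Pi_\nu(D_\Theta>s\mid x)>q\}$$
   is open for every $s\ge0$. So $M_\nu(x)$ is lower semicontinuous in $\nu$.

   The map $s\mapsto\ell(s)1\{D_\theta<s\}$ is nondecreasing and left-continuous. Fatou's lemma therefore shows that $W(\theta,\cdot)$ is lower semicontinuous, and the sets $C_\theta=\{\nu:W(\theta,\nu)\le1\}$ are closed.

   By (5), every finitely supported $\nu$ lies in $C_\theta$ for one of its atoms $\theta$. By Lemma 1, any finitely many of the $C_\theta$ intersect. The probability measures on $\Omega$ form a compact set, so some $\nu$ lies in every $C_\theta$. Take $\pi=\pi_\nu$.

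4. *Conclusion.* Since $q<1/2$, Lemma 2 gives $\|\delta_\pi-\theta\|\le D_\theta+2M_\nu$. Thus
   $$P_\theta(\|\delta_\pi-\theta\|>3r)\le P_\theta(D_\theta>r)+P_\theta(D_\theta\le r<M_\nu).$$
   Put $u=\varepsilon_T(r)$. If $u\notin U_G$, then (4) is trivial. Otherwise $\ell(M_\nu)\ge1/G(u)$ on the last event. Because $W(\theta,\nu)\le1$, that event has probability at most $G(u)$. □

All our lower bounds use one arrangement of parameter points. Given $a\ge1$, an integer $L$, and an alphabet $A=\{0,1\}$ or $A=\{0,1,3\}$, put

$$R=8a+4,\qquad r_j=4R^{j-1},\qquad \theta(v,i)=\sum_{j=1}^Lv_jR^j+\frac iL\quad(v\in A^L,\ 1\le i\le L).$$

Call $i$ the *type* of the point. The $L$ points with a given $v$ form *cluster* $v$, which lies in the unit interval starting at $\sum_jv_jR^j$. Different clusters are more than 1 apart.

Call $v$ and $w$ *$j$-neighbors* if they differ in coordinate $j$ and nowhere else. For points $\theta,\theta'$ of two such clusters,

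$$R^j-1\le|\theta-\theta'|\le r_{j+1},\qquad\text{and}\qquad R^j/2-1>ar_j. \tag{6}$$

When $A=\{0,1\}$, write $v^j$ for the unique $j$-neighbor of $v$.

To specify a model, we list some outcomes, called *symbols*, with their nonzero probabilities. Under each $P_\theta$, the remaining probability goes to a separate outcome that reveals $\theta$. The estimators we construct report $\theta$ when it is revealed.

*Proof of Theorem 2.*

1. *Choice of levels.* Approximate $I(G)$ by a lower Riemann sum. This gives $u_1>\dots>u_L>u_{L+1}=0$ in $U_G$ such that $\sum_j\Delta_j/G(u_j)>1$, where $\Delta_j=u_j-u_{j+1}$. Choose $g_j>G(u_j)$ close enough to $G(u_j)$ that
   $$u_1+g_j<1\quad\text{for all }j,\qquad S=\sum_{j=1}^L\frac{\Delta_j}{g_j}>1.$$
   The weights $\beta_j=\Delta_j/(Sg_j)$ sum to 1.

2. *The model for (i).* Take $A=\{0,1,3\}$. For each $(w,j)$ there is a symbol $x(w,j)$. It has probability $g_j$ under $\theta(w,j)$, and probability $\Delta_j/2$ under every point of the two $j$-neighbors of $w$. A point of type $i$ thus gives the symbols total probability $g_i+u_1<1$.

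   Let $T$ report $\theta(w,j)$ on $x(w,j)$. By (6), an error larger than $r_j$ requires a symbol $x(w,k)$ with $k\ge j$ and $w$ a $k$-neighbor of the true cluster. Hence
   $$\varepsilon_T(r_j)\le\sum_{k\ge j}\Delta_k=u_j. \tag{7}$$

3. *Location of the medloss estimate.* Given $x(w,k)$, the posterior lives on three clusters. They lie in unit intervals starting at $z+dR^k$, $d\in\{0,1,3\}$, for some $z$.

   Suppose the cluster with digit $d$ has posterior mass below $1/2$. A shortest interval of mass at least $1/2$ has its endpoints in the support, say in the clusters with digits $d'$ and $d''$. These digits are not both equal to $d$. The set $\{0,1,3\}$ contains no three-term arithmetic progression, so $|(d'+d'')/2-d|\ge1/2$. It follows that $\delta_\pi$ is at distance at least $R^k/2-1>ar_k$ from every point of the cluster with digit $d$.

4. *Every prior fails.* Let $v$ be a cluster of least prior mass $m$. Since the $\beta_j$ sum to 1, some point $\theta=\theta(v,j)$ has prior mass at most $m\beta_j$.

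   On $x(v,j)$, cluster $v$ has unnormalized posterior mass at most $m\beta_jg_j=m\Delta_j/S$. The other two clusters together have at least $m\Delta_j$. So cluster $v$ has posterior mass below $1/2$.

   Now let $w$ be a $k$-neighbor of $v$, with $k\ge j$. On $x(w,k)$, cluster $v$ has unnormalized mass $m\Delta_k/2$. The other $k$-neighbor of $w$ has at least as much, and cluster $w$ has positive mass. Again cluster $v$ has posterior mass below $1/2$.

   By Step 3, the error exceeds $ar_j$ on all these symbols. Therefore
   $$P_\theta(|\delta_\pi-\theta|>ar_j)\ge g_j+u_j>u_j+G(u_j).$$
   Together with (7), this proves (i).

5. *The model for (ii).* Take $A=\{0,1\}$. For each $v,j,i$ there is a symbol $x(v,j,i)$. It has probability $g_j\beta_i$ under $\theta(v,j)$ and probability $\Delta_j$ under $\theta(v^j,i)$. The total probabilities are as in Step 2. If $T$ reports $\theta(v,j)$ on this symbol, then (7) holds again.

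   Given a prior, write $\pi(v,j)$ for the mass of $\theta(v,j)$, and choose $(v,j)$ to minimize $\pi(v,j)/\beta_j$. On each symbol $x(v,j,i)$, the posterior odds against $\theta(v,j)$ are
   $$\frac{\pi(v^j,i)\,\Delta_j}{\pi(v,j)\,g_j\beta_i}=S\,\frac{\pi(v^j,i)/\beta_i}{\pi(v,j)/\beta_j}\ge S>1. \tag{8}$$
   An estimator that respects the posterior is then at distance at least $(R^j-1)/2>ar_j$ from $\theta(v,j)$. Under that point, these symbols have total probability $g_j>G(u_j)$. This proves (ii). □

Asymptotic efficiency gives no protection against this behavior. Put $G_0(u)=u\log(e/u)$, with $G_0(0)=0$.

**Theorem 3.** *There are an IID model with $\Omega=\mathbb R$ and estimators $T_n$ with the following properties.*

*(i) The model is differentiable in quadratic mean, and its Fisher information $\mathcal I(\theta)$ is bounded away from zero and infinity. For every continuous positive prior density and every $\theta_0$,*

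$$\sqrt n(\delta_\pi-\theta_0)\xrightarrow{\mathcal L}N(0,\mathcal I(\theta_0)^{-1})\quad\text{under }P_{\theta_0}.$$

*(ii) For every sample size $n$, every prior $\pi$, every $\delta_\pi$ and all $a,b\ge1$, some $r>0$ satisfies*

$$\varepsilon_{\delta_\pi}(ar)>b\,G_0(\varepsilon_{T_n}(r)).$$

*Proof.* We place copies of the model of Step 5 along the line and join them smoothly.

1. *The blocks.* Let $(n_k)$ take every positive integer value infinitely often. Block $k$ is the model of Step 5 with $a=k$ and
   $$L=\lceil e^{16k}\rceil(N+1),\qquad u_j=2^{-N-j},\qquad g_j=4kG_0(u_j)\qquad(1\le j\le L).$$
   Then $S\ge\sum_{j\le L}1/(16k(N+j))>1$ and $\beta_j\le1/4$.

   Each point has at most $2L$ symbols, each of probability at most $g_1$. As $N\to\infty$, $2Lg_1^{1/n_k}\to0$. Choose $N$ so that this quantity is at most $1/2$ and at most the level $u_L$ of every earlier block.

   Delete the symbols $x(v,j,i)$ with $i=j$. Two points now share at most one symbol. The bounds (7) and (8) remain valid, and the symbols in (8) retain total probability $g_j(1-\beta_j)\ge3kG_0(u_j)$.

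   Dilate the block by a factor $s_k\ge3L$ that exceeds the diameter of every earlier dilated block by at least 1. Translate it to lie at least 3 to the right of those blocks. Call the resulting set $\Omega_k$, and write $p_\omega(x)$ for its symbol probabilities, $\omega\in\Omega_k$. All points of all blocks are at least 3 apart.

2. *The model.* Take a smooth even function $\kappa:\mathbb R\to[0,1]$, supported in $[-1,1]$, with $\kappa(0)=1$ and $\int\kappa^2=1$. One observation is either a symbol or a real number. For a symbol $x$ of block $k$, set
   $$f(x\mid\theta)=\sum_{\omega\in\Omega_k}\kappa(\theta-\omega)^2\,p_\omega(x)^{1/n_k}.$$
   The total probability $\sigma(\theta)$ of the symbols is at most $1/2$. For real $x$, set
   $$f(x\mid\theta)=(1-\sigma(\theta))\,\kappa(x-\theta)^2.$$

   Let $T_n$ be the mean of the real observations, if there are any. Otherwise, if two different symbols occur, let $T_n$ be the unique block point compatible with both. In these two cases the error is at most 1. If all observations are the same symbol, apply the estimator $T$ of its block.

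3. *Proof of (i).* The function $\sqrt{f(x\mid\theta)}$ is smooth in $\theta$. If $\omega$ is a block point nearest to $\theta$, then
   $$\tfrac14\mathcal I(\theta)=\sigma(\omega)\kappa'(\theta-\omega)^2+\Big(\frac{d}{d\theta}\sqrt{1-\sigma(\theta)}\Big)^2+(1-\sigma(\theta))\int(\kappa')^2.$$
   This is continuous and bounded away from zero and infinity. Continuously differentiable root densities with continuous information give differentiability in quadratic mean [12, Lemma 7.6].

   Each observation is real with probability at least $1/2$, so $T_n$ is uniformly consistent and provides uniformly consistent tests. Under these conditions, and with a continuous positive prior density, the Bernstein–von Mises theorem [12, Theorem 10.1] applies. It says that the posterior of $\sqrt n(\Theta-\theta_0)$ is within $o_P(1)$, in total variation, of $N(Z_n,\mathcal I(\theta_0)^{-1})$, where $Z_n\xrightarrow{\mathcal L}N(0,\mathcal I(\theta_0)^{-1})$.

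   A shortest interval of posterior mass at least $1/2$ therefore has normal mass at least $1/2-o_P(1)$. Its length exceeds that of the normal interquartile interval by at most $o_P(1)$. These two facts force its center to be $Z_n+o_P(1)$, as in [14].

4. *Proof of (ii).* Choose $k\ge\max(a,b)$ with $n_k=n$, and use the levels of block $k$. We first show that $\varepsilon_{T_n}(s_kr_j)\le u_j$ for each $j$.

   If $\theta$ is within 1 of $\omega\in\Omega_k$, a sample consisting of $n$ copies of $x$ has probability $\kappa(\theta-\omega)^{2n}p_\omega(x)\le p_\omega(x)$. Symbols that join $l$-neighbors with $l<j$ cause errors of at most $s_k(R^{j-1}+1)+1\le s_kr_j$. So the count in (7) applies. Near earlier blocks, and away from all blocks, the error is at most $s_k$. Near later blocks, it exceeds 1 with probability at most $\sigma(\theta)\le u_j$.

   Now fix a prior. Given $n$ copies of a symbol of block $k$, the posterior lives on two intervals of radius 1. Their masses are those of the finite model under the prior weights
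   $$\bar\pi(\omega)\propto\int\kappa(\theta-\omega)^{2n}\,\pi(d\theta)>0.$$
   Apply (8) to $\bar\pi$. It gives a point $\omega\in\Omega_k$, of some type $j$, such that with $P_\omega$-probability at least $3kG_0(u_j)$ the other interval has posterior mass above $1/2$. By Lemma 2 the error is then at least $s_k(R^j-1)-2>ks_kr_j$. Take $r=s_kr_j$. □

## 3. Tails of a related Frequentist estimator

We now drop the requirement that the estimator come from a posterior. We need the following compactness theorem; see Le Cam [7] and Liese and Miescke [9, Chapter 3]. In a dominated model, every sequence of randomized rules with values in a compact metric space has a subsequence whose laws converge weakly, under every $P_\theta$, to those of one randomized rule.

**Lemma 4.** *For any sequence of estimators $T_m$ in a dominated model, there is a randomized estimator $T$ with $\varepsilon_T(r)\le\limsup_m\varepsilon_{T_m}(r)$ for all $r$.*

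*Proof.* Apply the compactness theorem in $\mathbb R^p\cup\{\infty\}$, and the portmanteau theorem to the complements of closed balls. Then replace the value $\infty$ by 0, which increases no error probability. □

**Theorem 4.**

*(i) Every dominated model has a randomized estimator $T$ with $\varepsilon_T(2r)\le e\,\varepsilon^*(r)$ for all $r\ge0$.*

*(ii) Let $a,b\ge1$, with $a<2$ or $b<e$. There is a finite model with $\Omega\subset\mathbb R$ in which no randomized estimator satisfies $\varepsilon_T(ar)\le b\,\varepsilon^*(r)$ for all $r\ge0$.*

Part (i) combines the intersection method of [2] with the randomly shifted geometric grid used in online bidding [1]. The new point is part (ii), which shows that no other method does better.

*Proof.*

1. *The upper bound.* For $\alpha>0$ let $r(\alpha)=\inf\{r\ge0:\varepsilon^*(r)\le\alpha\}$. If $r(\alpha)<\infty$, Lemma 4 gives an estimator whose error probabilities are at most $\alpha$ at every radius above $r(\alpha)$, and hence at $r(\alpha)$. Let $B(\alpha)$ be the closed ball of radius $r(\alpha)$ around it. If $r(\alpha)=\infty$, let $B(\alpha)=\mathbb R^p$.

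   Fix $N$, draw $J$ uniformly from $\{0,\dots,N-1\}$, and put $\alpha_k=e^{-k+J/N}$ for $k\ge0$. Find the least $K$ for which $\bigcap_{l\ge K}B(\alpha_l)$ is nonempty, and report the point of that set with least Euclidean norm. Report 0 if there is no such $K$.

   Let $u=\varepsilon^*(r)$ and suppose $\alpha_k\ge u$, so that $r(\alpha_k)\le r$. If $\theta\in B(\alpha_l)$ for all $l\ge k$, then $\theta$ and the estimate both lie in $B(\alpha_k)$. So, given $J$, the error exceeds $2r$ with probability at most
   $$\sum_{l\ge k}\alpha_l=\frac{e}{e-1}\,\alpha_k.$$
   If $u=0$, let $k\to\infty$. Otherwise take the largest $k$ with $\alpha_k\ge u$. As $J$ varies, this $\alpha_k$ runs through the $N$ points of $e^{\mathbb Z/N}$ in $[u,eu)$, whose mean is at most $e^{1/N}(e-1)u$. The error probability is thus at most $e^{1+1/N}u$. Let $N\to\infty$ and apply Lemma 4.

2. *The case $a<2$.* Let $\Omega=\{-1,1\}$. Observe $\theta$ with probability $1-\eta$ and $-\theta$ with probability $\eta$, where $0<\eta<1/b$. Then $\varepsilon^*(1)=0$ and $\varepsilon^*(0)\le\eta$. An estimator with $\varepsilon_T(a)=0$ almost surely avoids both $-1$ and $1$. It therefore has $\varepsilon_T(0)=1>b\eta$.

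3. *A model for $b<e$.* Fix $c\in(b,e)$. As $\rho\uparrow1$,
   $$\frac{1-\rho}{\rho}\sum_{m\ge0}(c-\rho^{-m})_+\longrightarrow\int_0^{\log c}(c-e^t)\,dt=c\log c-c+1<1. \tag{9}$$
   Fix $\rho\in(0,1)$ for which the left side is at most 1. Put
   $$u_j=\frac{\rho^j}{2c},\qquad\lambda_z=c(1-\rho)\rho^{z-1}\quad(z\ge1),\qquad\text{so that}\quad\sum_{z>m}\lambda_z=c\rho^m.$$
   Use the points of Section 2 with $A=\{0,1\}$. For every $v$ and $i<j$ there is a symbol with *lower end* $\theta(v,i)$ and *upper end* $\theta(v^j,j)$. It has probability $\lambda_{j-i}u_i$ under the lower end and $\lambda_{j-i}u_j$ under the upper end. A point of type $i$ gives the symbols total probability at most $2cu_i<1$.

4. *Each radius separately.* We show that $\varepsilon^*(r_s)\le u_s$ for $1\le s\le L$. Put
   $$t_m=\rho^{-m}(1-\rho^{-m}/c)_+\le c/4<1.$$
   On a symbol with $i<s\le j$, report the upper end with probability $t_{j-s}$ and the lower end otherwise. On all other symbols report the lower end. By (6), symbols with $j<s$ cause no error above $r_s$.

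   A point of type $s+m$, with $m\ge0$, can be missed only as an upper end. Its error probability is at most
   $$u_{s+m}\Big(\sum_{z\le m}\lambda_z+(1-t_m)\sum_{z>m}\lambda_z\Big)=u_{s+m}\min(c,\rho^{-m})\le u_s.$$
   A point of type $i<s$ can be missed by more than $r_s$ only as a lower end. By the choice of $\rho$, its error probability is at most
   $$u_i\sum_{m\ge0}\lambda_{s+m-i}\,t_m=u_s\,\frac{1-\rho}{\rho}\sum_{m\ge0}(c-\rho^{-m})_+\le u_s.$$

5. *All radii together.* Let $T$ be any randomized estimator. By (6), no estimate is both within $ar_i$ of the lower end of a symbol and within $ar_j$ of its upper end. Each symbol therefore contributes at least $\lambda_{j-i}$ to
   $$\sum_{v,i}\frac1{u_i}\,P_{\theta(v,i)}\big(|T-\theta(v,i)|>ar_i\big).$$
   The average of the $L2^L$ terms of this sum is thus at least $\sum_{z<L}(1-z/L)\lambda_z$. This tends to $c>b$ as $L\to\infty$. For large $L$, every $T$ therefore has some $i$ with $\varepsilon_T(ar_i)>bu_i\ge b\,\varepsilon^*(r_i)$. □

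## 4. A comparison of the posterior medloss and Frequentist estimators

Together, the two sections identify what must replace (3).

**Corollary 1.** *Let $G$ be a tolerance and let $H=\int_0^1du/G(u)$. The following are equivalent.*

*(i) $H<\infty$.*

*(ii) There are constants $a,b$ such that every compact model has a prior $\pi$ for which every $\delta_\pi$ satisfies $\varepsilon_{\delta_\pi}(ar)\le b\,G(\varepsilon^*(r))$ for all $r\ge0$.*

*When they hold, one may take $a=6$ and $b=6H$.*

*Proof.* Suppose $H<\infty$. Monotonicity of $G$ gives $u\le HG(u)$. The tolerance $\tilde G(u)=3HG(u/e)$ has $I(\tilde G)\le e/3<1$. Apply Theorem 1 with $\tilde G$ to the estimator of Theorem 4(i). With $u=\varepsilon^*(r)$, we obtain
$$\varepsilon_{\delta_\pi}(6r)\le eu+3HG(u)\le6HG(u).$$
If $H=\infty$, then $G(0)=0$ and $I(bG)=\infty$ for every $b>0$. Theorem 2(i) and $\varepsilon^*\le\varepsilon_T$ then rule out (ii). □

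For example, let $u$ be the minimax error probability at radius $r$ in a compact model. A suitable posterior *medloss* estimator achieves $3u\log^2(e^2/u)$ at radius $6r$, for all $r$ at once. No constant multiple of $u\log(e/u)$ can be guaranteed at any fixed multiple of the radius. The Frequentist estimator achieves $eu$ at radius $2r$.

The gap arises because one prior has to serve all radii. Wald's theory [13] supplies a least favorable prior for a single loss, but that prior may change with $r$. In Theorem 2, protecting the $j$th radius requires a share $\Delta_j/g_j$ of the prior mass of the lightest cluster. Those shares cannot sum to more than 1, and $I(G)$ is the continuous form of their sum.

By Remark 2, replacing the posterior median of the loss by its posterior mean does not help. Nor does posterior sampling: by (8), a posterior draw misses with probability at least $g_j/2$. Thus, in general, no prior makes the inequality of [5] hold uniformly in $\theta$, even with larger constants.

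These are worst-case statements. The prior in Theorem 1 is not explicit, and it depends on $T$, $G$ and the model, including the sample size. The model in Theorem 3 has densities with zeros, so it is regular in the quadratic mean sense rather than under the second-derivative conditions of [14]. Its failures occur at large radii and very small probabilities. We have not decided the boundary case $I(G)=1$, or whether the factor 3 in (4) can be reduced.
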